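# Optimal order of bounded-coefficient Newton-like methods for power-associative systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract** The Newton-like method of Sharma and Guha uses one Jacobian and three function values. We show that it has order five exactly when the algebra defined by the second derivative at the solution is power-associative, and order four otherwise. For power-associative systems we construct methods of order $\lfloor 4s/3\rfloor+1$ that use the Jacobian at the current iterate and $s$ function values. No method that combines $s$ frozen Newton corrections with bounded scalar coefficients has a higher order on these systems in all dimensions. For associative systems, which include the Schwarz–Christoffel parameter problem at a simple zero, we attain order $\lfloor 3s/2\rfloor$. On that class, no deterministic method with the same information has a uniform error bound of order above $3s/2+1$ in all dimensions.

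**Keywords** Nonlinear equations · Frozen Jacobian · Order of convergence · Lower bounds · Power-associative algebras

**Mathematics Subject Classification** 65H10 · 65Y20 · 17A05

## 1 Introduction

Let $F:D\subseteq\mathbb R^n\to\mathbb R^n$ be smooth, with a simple zero $r$. Newton's method replaces an approximation $x$ by
$$x^+=x-J^{-1}F(x),\qquad J=F'(x).$$
Most of its cost usually lies in forming and factorizing $J$. It is therefore natural to ask what order can be obtained from one Jacobian and $s$ values of $F$.

Repeating Newton's step with $J$ frozen gives order $s+1$; see Traub [16] and Shamanskii [13]. Families that gain two orders per additional value, such as [11], use a second Jacobian. For a single equation, Kung and Traub [10] attained order $2^s$, and Colbrook [5] has proved this optimal. Castro Marín [4] has established the upper bound $2^s$ for systems.

Sharma and Guha [14] proposed the scheme
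$$y=x-J^{-1}F(x),\quad z=y-5J^{-1}F(y),\quad x^+=y-\tfrac95J^{-1}F(y)-\tfrac15J^{-1}F(z). \tag{1}$$
They proved order five for a single equation and stated the same order for all smooth systems. The scheme is remarkable because it exceeds $s+1$ with constant coefficients alone.

The statement for systems needs a hypothesis. We show that (1) has order five precisely when the product $uv=-\frac12F'(r)^{-1}F''(r)(u,v)$ is power-associative (Theorem 1). Our main goal is to determine how far the order can be raised on exactly these systems. The results are as follows, with the lower bounds using systems whose dimension depends on $s$.

- Among methods that combine $s$ corrections $J^{-1}F(x_j)$ with bounded scalar coefficients, the maximal order on power-associative systems is **exactly $\lfloor4s/3\rfloor+1$** (Theorems 2 and 4). Scheme (1) is the case $s=3$ of an optimal family.
- On associative systems the order $\lfloor3s/2\rfloor$ is attainable. No deterministic method with the same information has a uniform error bound of order above $3s/2+1$ (Theorems 3 and 5).
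- Suppose power-associativity may fail by up to $d\le1$, and the initial error is at most of size $\tau\le d$. Then the least worst-case error of a deterministic method with this information is $\tau^{s+1}d^{\lfloor s/3\rfloor}$, up to constants (Theorems 2 and 5).

We know of no earlier proof of an order $\kappa s$ with $\kappa>1$ on either class from this information.

The gap between scalar and vector order has a known counterpart for Runge–Kutta methods [3]. Our first construction applies the defect correction principle [15] to (1). Theorem 5 uses the resisting oracles and chains of Nemirovsky and Yudin [12]; see [9] for a recent application to fixed points. Theorem 4 needs a different argument, because exact power-associativity at $r$ is itself information about $r$. We encode a method as a linear representation of a series in two noncommuting letters, in the sense of [2], and bound its dimension from below.

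Section 2 contains definitions. The basic method is analyzed in Sect. 3 and generalized in Sect. 4. Lower bounds and efficiency are treated in Sect. 5. Examples are given in Sect. 6 and concluding remarks in Sect. 7.

## 2 Preliminary results

### 2.1 Order of convergence

Norms are Euclidean, $F$ is of class $C^5$ near $r$, and $F'(r)$ is invertible. Write $e=x-r$ and $\varepsilon=\|e\|$. A method has *order* $p$ on $F$ if $\|x^+-r\|\le C\varepsilon^p$ for all $x$ near $r$.

An estimate is *uniform* if its constant and its range of validity depend only on $s$, on the radius of a ball about $r$, and on a bound for $\|F'(r)^{-1}F^{(k)}\|$, $2\le k\le5$, in that ball. All estimates in Sects. 3 and 4 are uniform.

### 2.2 Classes of methods

A *Newton-like method* with $s$ values has the form
$$x_1=x,\qquad x_i=x-\sum_{j<i}a_{ij}J^{-1}F(x_j)\quad(2\le i\le s+1),\qquad x^+=x_{s+1}. \tag{2}$$
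The real numbers $a_{ij}$ may depend on $F$ and $x$ in any way, provided that for each $F$ they stay bounded as $x\to r$.

A *general method* is any deterministic rule, defined in every dimension, that receives $x$, $F(x)$ and $F'(x)$, evaluates $F$ at $s-1$ further adaptively chosen points, and returns $x^+$.

### 2.3 The algebra of a system

Define a commutative product on $\mathbb R^n$ by
$$uv=-\tfrac12F'(r)^{-1}F''(r)(u,v).$$
Put $u^1=u$, $u^{k+1}=uu^k$, and
$$\Delta(u)=u^2u^2-u^4,\qquad \delta=\max_{\|u\|=1}\|\Delta(u)\|.$$
We call the system *power-associative* if $\delta=0$. By a theorem of Albert [1], a real commutative algebra satisfies $u^2u^2=u^4$ if and only if every element generates an associative subalgebra. We call the system *associative* if its product is associative. Neither condition restricts the derivatives of order three and higher at $r$.

### 2.4 Normal form

For fixed $x$, put
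$$h=-J^{-1}F(x),\qquad \Phi(u)=h+J^{-1}F(x+u),\qquad G(u)=u-\Phi(u).$$
Then $G(0)=0$ and $G'(0)=0$. The exact correction $u^*=-e$ solves $\Phi(u^*)=h$, and $h=-e+O(\varepsilon^2)$. For $u,u'=O(\varepsilon)$ we have
$$\Phi(u)-\Phi(u')=u-u'+O(\varepsilon\|u-u'\|), \tag{3}$$
$$G'(u)v=2uv+O(\varepsilon^2\|v\|),\qquad G''(u)(v,v')=2vv'+O(\varepsilon\|v\|\|v'\|). \tag{4}$$
Each value of $G$ costs one value of $F$ and one solve with $J$. A scheme that forms fixed linear combinations of $h$ and of values of $G$ at previously formed vectors is of type (2).

## 3 Basic method

For a constant $\lambda\ne0$, let
$$S_\lambda(k)=k+(1-\lambda^{-1})G(k)+\lambda^{-1}G(k+\lambda G(k)),\qquad \Psi_\lambda(k)=\Phi(S_\lambda(k)).$$
In (1) we have $J^{-1}F(y)=-G(h)$ and $J^{-1}F(z)=5G(h)-G(h+5G(h))$. Thus (1) reads $x^+=x+S_5(h)$.

**Lemma 1** *For $k=O(\varepsilon)$,*
$$\Psi_\lambda(k)=k+(\lambda-1)k^2k^2-4k^4+O(\varepsilon^5),\qquad \Psi_5'(k)=I+O(\varepsilon^3(\varepsilon+\delta)).$$

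*Proof* Write $u*v=\frac12G''(0)(u,v)$ and $\gamma=G(k)$. Up to terms $O(\|k\|^5)$, Taylor's formula gives
$$\begin{aligned}
S_\lambda(k)&=k+\gamma+G'(k)\gamma+\lambda\,\gamma*\gamma,\\
G(S_\lambda(k))&=\gamma+G'(k)\gamma+G'(k)^2\gamma+\gamma*\gamma .
\end{aligned}$$
Hence the Taylor polynomial of degree four of the $C^5$ map $\Psi_\lambda$ at $0$ is
$$k+(\lambda-1)(k*k)*(k*k)-4\,k*(k*(k*k)).$$
By (4), the product $*$ differs by $O(\varepsilon)$ from that of Sect. 2.3. This gives the first formula, and also $\Psi_5'(k)=I+4\Delta'(k)+O(\varepsilon^4)$. By polarization, $\|\Delta'(k)\|\le C\delta\|k\|^3$ with an absolute constant $C$. □

**Theorem 1** *Method (1) satisfies the error equation*
$$x^+-r=4(e^2e^2-e^4)+O(\varepsilon^5).$$
*It therefore has order five if the system is power-associative, and no order above four otherwise.*

*Proof* By Lemma 1, $\Phi(S_5(h))-\Phi(u^*)=4\Delta(h)+O(\varepsilon^5)$. Apply (3) and $h=-e+O(\varepsilon^2)$. □

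*Remark 1* The proof of [14, Theorem 2] does not distinguish $e^2e^2$ from $e^4$. Several of the tests in [14] cannot reveal the difference. The first has a product of the form $uv=u_2v_2b$ with a fixed vector $b$, which is associative. The fourth and fifth start on an invariant line.

## 4 Generalized methods

### 4.1 Power-associative systems

By Lemma 1, $S_5$ is an approximate inverse of $\Phi$, so we can apply it to corrected right-hand sides. Write $s=3m+l$ with $0\le l\le2$, and compute
$$k_1=h,\qquad k_{j+1}=k_j-J^{-1}F(x+S_5(k_j))\quad(1\le j<m). \tag{5}$$
Put $u=S_5(k_m)$, or $u=0$ if $m=0$. Perform $l$ steps $u\leftarrow u-J^{-1}F(x+u)$, and return $x^+=x+u$.

Each $k_j$ costs one value of $F$, and each $S_5(k_j)$ costs two more. The method thus uses $s$ values, and its coefficients are constant.

**Theorem 2** *For every $s\ge1$, method (5) satisfies*
$$\|x^+-r\|=O\big(\varepsilon^{s+1}(\varepsilon+\delta)^{\lfloor s/3\rfloor}\big).$$
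*In particular, it has order $\lfloor4s/3\rfloor+1$ on every power-associative system.*

*Proof* Let $\rho_j=\Psi_5(k_j)-h$, so that $k_{j+1}=k_j-\rho_j$. Lemma 1 gives $\rho_1=O(\varepsilon^4(\varepsilon+\delta))$. Inductively, $k_j=O(\varepsilon)$ and
$$\rho_{j+1}=\int_0^1\big(I-\Psi_5'(k_j-\theta\rho_j)\big)\rho_j\,d\theta=O\big(\varepsilon^3(\varepsilon+\delta)\|\rho_j\|\big).$$
By (3), the error of $u$ before the last $l$ steps is $O(\varepsilon^{3m+1}(\varepsilon+\delta)^m)$. This also holds for $m=0$. By (3) again, each remaining step contributes a factor $O(\varepsilon)$. □

### 4.2 Associative systems

Under associativity, two values suffice to gain three orders. Put $\gamma=G(h)$ and $y=h+3\gamma$, and define
$$\begin{aligned}
u_3&=S_3(h)=h+\tfrac23\gamma+\tfrac13G(y),\\
u_4&=h+G(u_3+\gamma)+\tfrac13\big(\gamma-G(y)\big),\\
u_{s+2}&=u_s+\rho_s+G(y+\rho_s)-G(y),\qquad \rho_s=h-\Phi(u_s)\quad(s\ge3).
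\end{aligned} \tag{6}$$
The method $x^+=x+u_s$ uses $s$ values and has constant coefficients.

**Theorem 3** *For $s\ge3$, method (6) has order $\lfloor3s/2\rfloor$ on every associative system.*

*Proof* Lemma 1 and (3) give $\zeta:=u_3-u^*=-2h^4+O(\varepsilon^5)$, which settles $s=3$.

Let $W=G'(u^*)$ and $B=\frac12G''(u^*)$. By (4), $\gamma=h^2+O(\varepsilon^3)$ and
$$\eta:=h+\gamma-u^*=G(h)-G(u^*)=-2h^3+O(\varepsilon^4).$$
The points $h$, $y$ and $u_3+\gamma$ differ from $u^*$ by $\eta-\gamma$, $\eta+2\gamma$ and $\gamma+\zeta$, respectively. These differences are $O(\varepsilon^2)$. Expanding $G$ about $u^*$ to second order, we obtain
$$u_4-u^*=W\zeta-2B(\gamma,\eta)+O(\varepsilon^6)=-4h^5+4h^2h^3+O(\varepsilon^6)=O(\varepsilon^6).$$

Now suppose $v=u_s-u^*=O(\varepsilon^4)$. Then $\rho_s=-(I-W)v+O(\|v\|^2)$, and so
$$u_{s+2}-u^*=\big(W-G'(y)\big)v+G'(y)Wv+O(\|v\|^2).$$
Since $y-u^*=2h^2+O(\varepsilon^3)$, formula (4) shows that the right side is
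$$-4h^2v+4h(hv)+O(\varepsilon^3\|v\|).$$
The first two terms cancel by associativity. The result follows by induction. □

## 5 Computational efficiency

We now bound the order that can be obtained from $s$ values.

### 5.1 Model systems

Consider words in two letters $\alpha$ and $\beta$, of weights $1$ and $2$. Denote the total weight of a word $\omega$ by $|\omega|$. Let $\mathcal W$ and $\mathcal G$ be finite sets of words, each containing the empty word and closed under deletion of the last letter.

Let $V$ have the orthonormal basis consisting of $w_\omega$ $(\omega\in\mathcal W)$ and $g_\omega$ $(\omega\in\mathcal G)$. Write $w$ and $g$ for the two vectors indexed by the empty word. Define linear maps by
$$Lw_\omega=w_{\omega\alpha},\quad Nw_\omega=w_{\omega\beta},\quad Lg_\omega=g_{\omega\alpha},\quad Ng_\omega=g_{\omega\beta},$$
where a symbol outside the basis means zero. The *model system* on $\mathbb R\times V$ is
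$$F(t,v)=\big(t,\ v-tLv-t^2(Nv+g)\big). \tag{7}$$
Its Jacobian is invertible everywhere, its zero is $r=0$, and its product is
$$(t,v)(t',v')=\big(0,\ \tfrac12L(tv'+t'v)+tt'g\big).$$
For $u=(t,v)$ we get $u^2u^2=0$ and $u^4=(0,\frac14t^3L^3v+\frac14t^4L^2g)$. Thus (7) is power-associative if $L^3=0$ and $L^2g=0$. If $L^2=0$, every triple product equals $(0,\frac12tt't''Lg)$, so (7) is associative.

For $0<\tau\le1$, let $D_\tau$ multiply the coordinate $t$ by $\tau$, the vector $w_\omega$ by $\tau^{1+|\omega|}$, and $g_\omega$ by $\tau^{2+|\omega|}$. Then $F\circ D_\tau=D_\tau\circ F$. Consequently, for any numbers $a=(a_{ij})$, scheme (2) started at $x=\tau(1,w)$ returns
$$x^+=D_\tau\Pi(a), \tag{8}$$
where $\Pi(a)$ is the output for $\tau=1$. The map $\Pi$ is polynomial.

Below, the letters also denote matrices, and a word denotes the corresponding product.

**Lemma 2** *For every $a$ there are unit upper triangular $s\times s$ matrices $\alpha,\beta$, row vectors $\phi,\psi$ and a column vector $c$ such that the $V$-component of $\Pi(a)$ is $w-b$, where the coordinates of $b$ are*

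- *$\psi\omega c$ along $g_\omega$;*
- *$\phi\omega c$ along $w_\omega$, if $\omega$ does not begin with $\beta$;*
- *$\phi\beta\omega c+\psi\omega c$ along $w_{\beta\omega}$.*

*Proof* Start at $x=(1,w)$. Write $x_i=(t_i,w-y_i)$ and $J^{-1}F(x_i)=(t_i,z_i)$, so that $y_i=\sum_{j<i}a_{ij}z_j$. We have
$$J(t,z)=\big(t,\ (I-L-N)z-t(Lw+2Nw+2g)\big).$$
The equation $J(t_i,z_i)=F(x_i)$ therefore becomes
$$z_i+y_i=w+(2t_i-t_i^2)(Nw+g)+L(z_i+t_iy_i)+N(z_i+t_i^2y_i).$$
Let $Z$ have columns $z_1,\dots,z_s$ and let $T=\operatorname{diag}(t_i)$. Let $A$ be strictly upper triangular with $A_{ji}=a_{ij}$, so that $ZA$ has columns $y_i$. Collecting the equations and multiplying on the right by $(I+A)^{-1}$ gives
$$Z=w\phi+(Nw+g)\psi+LZ\alpha+NZ\beta \tag{9}$$
for some rows $\phi,\psi$, where
$$\alpha=(I+AT)(I+A)^{-1},\qquad \beta=(I+AT^2)(I+A)^{-1}.$$
By (9), the rows of $Z$ belonging to $w$, $g$ and $w_\beta$ are $\phi$, $\psi$ and $\phi\beta+\psi$. In every other case, appending a letter to the index multiplies the row on the right by that letter. Take $c=(a_{s+1,j})_j$ and $b=Zc$. □

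### 5.2 Lower bound for Newton-like methods

The constraint $L^2g=0$ removes the coordinates $g_{\alpha^2\omega}$. Lemma 2 then gives no control over $\phi\omega c$ for words beginning with $\beta\alpha^2$. The next lemma shows that a method cannot profit from this freedom.

**Lemma 3** *Let $\alpha,\beta$ be invertible $s\times s$ matrices, let $\phi c=1$, and let $P\ge1$ be an integer. Suppose that $\phi\omega c=0$ for every nonempty word of weight at most $P$ that neither contains $\alpha^3$ nor begins with $\beta\alpha^2$. Then $P+1\le4s/3$.*

*Proof* Call a word *regular* if it does not contain $\alpha^3$ and does not begin with $\alpha$. Let $X_k$ be the span of the vectors $\omega c$ with $\omega$ regular and $|\omega|\le k$. We claim that
$$\dim X_k\ge\lfloor3k/4\rfloor+1\qquad(-1\le k\le P-1). \tag{10}$$
The case $k=-1$ is trivial. For a subspace $X$ and a letter $\theta$, put $X^\theta=\theta X+\operatorname{span}\{c\}$. Since $\theta$ is invertible and $\phi c=1$,
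$$\phi(\theta X)=0\quad\Longrightarrow\quad\dim X^\theta=\dim X+1. \tag{11}$$
Let $\omega_0$ be a nonempty regular word of least weight $q$ with $\phi\omega_0c\ne0$. Put $q=\infty$ if there is none.

*Case $0\le k<q$.* Here $\phi\omega c=0$ for all nonempty words without $\alpha^3$ of weight at most $k$. Take the first $\ell=\lfloor3k/4\rfloor$ letters of $\beta\alpha\alpha\beta\alpha\alpha\cdots$. This word has weight $\lceil4\ell/3\rceil\le k$.

Start with $X=\operatorname{span}\{c\}$ and apply $X\mapsto X^\theta$ for its letters from right to left. At each step $\theta X$ is spanned by vectors $\omega c$, with $\omega$ a nonempty block of consecutive letters of the word, so (11) applies. The final space has dimension $\ell+1$. It is spanned by the prefixes of the word applied to $c$, so it lies in $X_k$.

*Case $q\le k\le P-1$.* The hypothesis forces $\omega_0=\beta\alpha^2\sigma$ with $\sigma$ regular. In particular, $k\ge4$. The rows $\phi\beta$ and $\phi\beta\alpha$ vanish on $X_{k-2}$, because the resulting words have weight at most $P$, avoid $\alpha^3$, and do not begin with $\beta\alpha^2$.

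Put $y_1=\alpha\sigma c$ and $y_2=\alpha^2\sigma c$. Then
$$\phi\beta y_1=0,\qquad \phi\beta\alpha y_1=\phi\beta y_2=\phi\omega_0c\ne0.$$
Hence $y_1$ and $y_2$ are independent modulo $X_{k-2}$. The matrix $\beta$ maps $X_{k-2}+\operatorname{span}\{y_1,y_2\}$ injectively into $X_k$. Thus $\dim X_k\ge\dim X_{k-2}+2$, and (10) follows by induction.

Finally, apply $X\mapsto X^\alpha$ twice to $X_{P-2}$. The words that occur begin with $\alpha$, avoid $\alpha^3$ and have weight at most $P$. So (11) applies both times, and
$$s\ge\lfloor3(P-2)/4\rfloor+3=\lfloor(3P+6)/4\rfloor\ge3(P+1)/4.\qquad\square$$

**Theorem 4** *For every $s\ge1$ there is a power-associative polynomial system of degree at most three with the following property. Every Newton-like method (2) with $s$ values and bounded coefficients satisfies*
$$\|x^+-r\|\ge K\|x-r\|^{\lfloor4s/3\rfloor+1}$$
*for all $x$ near $r$ on a fixed ray, with $K>0$ depending on the method. Hence the maximal order of such methods on power-associative systems of all dimensions is exactly $\lfloor4s/3\rfloor+1$.*

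*Proof* Put $P=\lfloor4s/3\rfloor$. Let $\mathcal W$ consist of the words without $\alpha^3$ of weight at most $P$. Let $\mathcal G$ consist of those among them that have weight at most $P-1$ and do not begin with $\alpha^2$. Then $L^3=0$ and $L^2g=0$, so (7) is power-associative.

Suppose that $\Pi(a)=0$ for some $a$. Then $b=w$ in Lemma 2. This gives $\phi c=1$, and $\phi\omega c=0$ for every $\omega\in\mathcal W$ beginning with $\alpha$. If $\beta\omega\in\mathcal W$ and $\omega$ does not begin with $\alpha^2$, then $\omega\in\mathcal G$. Hence $\psi\omega c=0$, and so $\phi\beta\omega c=0$. Lemma 3 now gives $P+1\le4s/3$, a contradiction.

Thus $\|\Pi\|$ has a positive lower bound on each bounded set of coefficients. Every exponent in $D_\tau$ is at most $P+1$, so (8) gives $\|x^+\|\ge\tau^{P+1}\|\Pi(a)\|$. Since $\|x\|=\sqrt2\,\tau$, the inequality follows. Theorem 2 shows that this order is attained. □

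*Remark 2* The proof that $\Pi(a)\ne0$ is valid for complex $a$. Hilbert's Nullstellensatz therefore gives $\|\Pi(a)\|\ge K(1+\|a\|)^{-\nu}$ for some $K,\nu>0$. A scheme (2) of higher order would need coefficients that grow at least like a negative power of the error.

*Remark 3* Theorem 4 covers scalar weights built from $\|F(x_2)\|^2/\|F(x_1)\|^2$, for which order four with $s=2$ has been reported [6]. In the sense of Sect. 2.1, that order cannot hold for all systems.

### 5.3 Lower bounds for general methods

We first record a form of the rotation argument of [12].

**Lemma 4** *Let $F:\mathbb R^n\to\mathbb R^n$ and $x$ be such that $J$ is invertible and (2) gives $\|x^+-r\|\ge\eta$ for all real coefficients. Define $H(u,u')=(J^{-1}F(x+u),u')$ on $\mathbb R^n\times\mathbb R^s$. For every general method there is an orthogonal $Q$ such that the method, applied to $QH(Q^T\cdot)$ at $0$, misses the zero $Q(r-x,0)$ by at least $\eta$.*

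*Proof* The Jacobian at $0$ is $I$ for every $Q$. We construct $Q$ during the run, together with points $x_1=x,x_2,\dots$. Let $Y_i$ be the span of $J^{-1}F(x_1),\dots,J^{-1}F(x_i)$. After $i$ values have been delivered, $Q$ will be an isometry defined on $Y_i\times\mathbb R^{i-1}$. For $i=1$, choose any such isometry.

When the method names its next point $y$, extend $Q$ to $Y_i\times\mathbb R^i$ so that its range contains $y$. Write $y=Q(u,u')$ and put $x_{i+1}=x+u$. If $i<s$, extend $Q$ to $Y_{i+1}\times\mathbb R^i$, which contains $H(u,u')$, and deliver $QH(u,u')$. If $i=s$, then $y$ is the output, and we extend $Q$ to the whole space.

The points $x_i$ satisfy (2), and the error of the output is at least $\|x_{s+1}-r\|$. □

The algebra of the new system is isometric to the direct sum of the old one and a zero algebra. Associativity, the number $\delta$, the initial error and the bounds of Sect. 2.1 are all preserved.

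**Theorem 5** *Let a general method use $s$ values, and let $0<\tau\le1/3$ and $0<d\le1$. There exist, each with a starting point satisfying $\|x-r\|\le2\tau$,*

(i) *an associative cubic system with $\|x^+-r\|\ge K_s\tau^{3s/2+1}$;*

(ii) *a quadratic system with $\delta\le d$ and $\|x^+-r\|\ge\tau^{s+1}d^{\lfloor s/3\rfloor}$.*

*The systems may depend on the method, $\tau$ and $d$. Their dimensions, their bounds of Sect. 2.1 on the unit ball about $r$, and $K_s>0$ depend only on $s$.*

*Proof* By Lemma 4 it suffices to treat (2) with arbitrary real coefficients.

(i) Let $\mathcal W=\mathcal G$ consist of the words of weight at most $3s$ in which the letters alternate. Then $L^2=0$, so (7) is associative. Start at $\tau(1,w)$ and write $\|x^+\|=\tau\eta$.

With the notation of Lemma 2, put $f(\omega)=\phi\omega c$ for nonempty $\omega$, and $f(\emptyset)=\phi c-1$. That lemma and (8) give
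$$|f(\omega)|\le2\eta\,\tau^{-|\omega|}\qquad(\omega\in\mathcal W). \tag{12}$$
Define
$$M=\begin{pmatrix}0&\alpha\\ \beta&0\end{pmatrix},\qquad R(z)=\begin{pmatrix}\phi&0\\0&\phi\end{pmatrix}(I-zM)^{-1}\begin{pmatrix}c&0\\0&c\end{pmatrix}-I_2 .$$
Since $\alpha\beta$ is unit triangular, $\det(I-zM)=(1-z^2)^s$. By the Schur complement formula, $(1-z^2)^s\det R(z)$ is a polynomial. As $M$ is invertible, $R(z)\to-I_2$ for $z\to\infty$. The coefficient of $z^{2s}$ in this polynomial is therefore $(-1)^s$.

On the other hand, the Taylor coefficient of $z^{2j}$ in $\det R$ is a signed sum of $2j+1$ products $f(\omega)f(\omega')$, where the words alternate and $|\omega|+|\omega'|=3j$. Comparing coefficients of $z^{2s}$ and using (12), we get $1\le C_s\eta^2\tau^{-3s}$. This proves (i).

(ii) Let $\xi_0,\dots,\xi_s$ be the standard basis of $\mathbb R^{s+1}$. Put $L\xi_s=0$ and $L\xi_{j-1}=\lambda_j\xi_j$, where $\lambda_j=d$ if $3$ divides $j$, and $\lambda_j=1$ otherwise. Take
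$$F(t,v)=(t-\tau,\ v-\tau\xi_0-tLv),\qquad x=0.$$
Then $J=I$ and $r=(\tau,\tau(I-\tau L)^{-1}\xi_0)$, so $\|r\|\le2\tau$. Moreover,
$$\Delta(t,v)=\big(0,-\tfrac14t^3(I-\tau L)^{-3}L^3v\big).$$
Since $\|L\|\le1$ and $\|L^3\|\le d$, we have $\delta\le27d/32$.

By induction, the second component of $F(x_i)$ lies in the span of $\xi_0,\dots,\xi_{i-1}$. Thus the $\xi_s$-coordinate of $x^+$ is zero, whereas that of $r$ is $\tau^{s+1}d^{\lfloor s/3\rfloor}$. □

For $d\ge\tau$, part (ii) matches Theorem 2 up to a constant.

### 5.4 Efficiency comparison

Each method in Table 1 uses one Jacobian, one factorization, $s$ values and $s$ solves. For equal $s$, their costs differ only by $O(sn)$ arithmetic operations.

**Table 1** Orders obtained from $s$ function values

| $s$ | 3 | 4 | 6 | 8 | 12 | 30 |
|---|---|---|---|---|---|---|
| Frozen Newton steps, all systems | 4 | 5 | 7 | 9 | 13 | 31 |
| Method (5), power-associative systems | 5 | 6 | 9 | 11 | 17 | 41 |
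| Method (6), associative systems | 4 | 6 | 9 | 12 | 18 | 45 |

To reach a prescribed order $p$ on their respective classes, methods (5) and (6) need about $3p/4$ and $2p/3$ values, in place of $p-1$.

## 6 Examples

**Problem 1** Consider $x_1-x_2^2=0$, $x_2-x_1^2=0$ at $r=0$. Here $uv=(u_2v_2,u_1v_1)$, and Theorem 1 gives
$$x^+=4(x_1^3-x_2^3)(x_1,-x_2)+O(\|x\|^5).$$
In the cone $|x_2|\le\frac34|x_1|$, the norm $\|x^+\|$ is comparable to $\|x\|^4$, and $|x_2/x_1|$ changes by $O(\|x\|)$ per step. These changes are summable. So every sequence of (1) with a sufficiently small nonzero start in $|x_2|\le\frac12|x_1|$ stays in the larger cone and converges with order exactly four.

**Problem 2** For the matrix equation $X^{-1}-A=0$, the product of $U$ and $V$ is $\frac12(UAV+VAU)$. The $k$th power of $U$ is $(UA)^{k-1}U$ for every bracketing. The system is power-associative, so Theorem 2 applies. It is not associative for matrices of size at least two.

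**Problem 3** In the Schwarz–Christoffel parameter problem [8], with one prevertex at infinity, we seek $0=x_0<x_1<\dots<x_n$ such that
$$F_j(x)=\int_{x_{j-1}}^{x_j}\prod_{i=0}^n|t-x_i|^{\mu_i}\,dt-\ell_j=0,\qquad1\le j\le n.$$
The $\ell_j$ are side lengths, and the exponents $\mu_i>-1$ encode the angles. We show that this fully coupled system is associative at every simple zero.

Let $x_0$ vary as well, and regard $F$ as a function on $\mathbb R^{n+1}$ modulo translations. Then $\sum_i\partial_iF=0$, and the classical Euler–Poisson–Darboux equations hold:
$$(x_i-x_k)\,\partial_i\partial_kF=\mu_i\partial_kF-\mu_k\partial_iF\qquad(i\ne k).$$
For large exponents they follow by differentiating under the integral. They extend to all $\mu_i>-1$ by analyticity, after each interval is mapped onto $[0,1]$.

With $\xi_i$ denoting the coordinate vectors, these relations give $F''(u,v)=F'\,\Gamma(u,v)$, where
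$$\Gamma(u,v)=\sum_{i<k}\frac{(u_i-u_k)(v_i-v_k)}{x_i-x_k}\,(\mu_k\xi_i-\mu_i\xi_k).$$
Differentiating in a direction $w$ yields
$$F'''(u,v,w)=F'\big[\Gamma(w,\Gamma(u,v))+\partial_w\Gamma(u,v)\big].$$
The left side and $\partial_w\Gamma(u,v)$ are both symmetric in $u,v,w$. Hence so is $\Gamma(w,\Gamma(u,v))$ wherever $F'$ is invertible, and the product $-\frac12\Gamma$ is associative. This property of $\Gamma$ is known from the flatness of the Lauricella connections [7].

Consequently, at a simple zero and for any number of vertices, method (1) has order five and method (6) has order $\lfloor3s/2\rfloor$.

## 7 Concluding remarks

The fifth order of the Sharma–Guha method is equivalent to the identity $u^2u^2=u^4$ at the solution. For Newton-like methods with bounded coefficients, this identity is worth exactly one extra order for every three function values when the dimension is unrestricted. Associativity is worth one extra order for every two values, up to an additive constant, and this holds for uniform error bounds of arbitrary deterministic methods.

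Two questions remain open. For general methods on exactly power-associative systems, our results place the best uniform order only between $\lfloor4s/3\rfloor+1$ and $3s/2+1$. For associative systems, the additive constant is undetermined. All our lower bounds concern the one-step order of methods without memory.
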